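# No Bounded Number of Distances Determines a Distribution on Every Compact Metric Space

Claude

*Autonomous unpublished manuscript*

For every $k$ we construct a compact metric space with two mutually singular probability measures under which the distances to any $k$ points have the same joint law. The case $k=1$ is a 1971 theorem of Davies. All of our spaces lie in the infinite-dimensional space $\ell_2$, under a single norm that can be taken arbitrarily close to the Euclidean one. In the Euclidean norm itself, the laws of the distances to single points of the supports distinguish any two distributions. Thus the ability of distance projections of bounded size to tell classes apart is not norm independent, which answers one form of a question of Steele reported by Cowen and Priebe. It also follows that no expectation of a function of the distances among a fixed number of observations characterizes equality of distributions, or independence, on all compact metric spaces.

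THE PROBLEM. Two classes of observations have distributions $P$ and $Q$ on a metric space. Cowen and Priebe [1] study such data by drawing small sets $D_1,\ldots,D_r$ from the observations and sending each point $x$ to $(d(x,D_1),\ldots,d(x,D_r))$. They call this an ADC map. We call the members of the sets $D_j$ its *landmarks*. The method relies on a few landmarks being enough to expose a difference between the classes.

In [1], J. M. Steele asks whether a criterion of this kind can be made independent of the norm, or invariant over a wide class of metrics. We consider the most basic requirement of such a criterion, namely that it should notice when the classes differ. Is there a number $k$ such that, whatever the metric, $P\ne Q$ implies that the distances to some $k$ landmarks have different laws under $P$ and $Q$? Since landmarks come from the data, they range over the support of $P+Q$.

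*Measures and balls.* For one landmark, this asks whether a measure is determined by its values on balls. The answer is yes in finite-dimensional normed spaces, by Besicovitch differentiation [2]. It is also yes in separable Hilbert space; see Lyons [3]. Preiss and Tišer [4] proved it for every separable Banach space, provided that the centers may lie anywhere in the space. In the other direction, Davies [5] proved:

THEOREM. *There are two distinct Borel probability measures on a compact metric space that agree on every closed ball.*

Statistical methods based on interpoint distances face the same question. Examples are two-sample comparisons [6], distance covariance [7, 3], ball divergence [8], and distance profiles [9]. Their identifiability theorems all place conditions on the space or on the measures. Recent work of van Delft [10, 11] examines the spaces in which balls suffice.

One might hope to remove these conditions by using a few distances jointly. Indeed, we show below that two landmarks already determine every measure on Davies's space. We know of no earlier example that defeats two landmarks.

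## OVERVIEW OF THE METHOD

Write $|\cdot|$ for the Euclidean norm of $\ell_2$.

MAIN THEOREM. *For every $\epsilon>0$ there is a norm on $\ell_2$ with*
$$(1+\epsilon)^{-1}|z|\le\|z\|\le|z|$$
*and with the following property. For every $k\ge1$ there are a compact set $K\subset\ell_2$ and mutually singular Borel probability measures $P,Q$, both with support $K$, such that:*

(i) *For all $a_1,\ldots,a_k\in K$, the vector $(\|X-a_1\|,\ldots,\|X-a_k\|)$ has the same law when $X\sim P$ as when $X\sim Q$.*

(ii) *There are $k+1$ points of $K$ whose distances to $X$ predict the class of $X$ with error less than $\epsilon$, under equal priors.*

The Bayes error for these two classes is zero. Yet every classifier that uses an ADC map with at most $k$ landmarks in all has error exactly $1/2$. Equivalently, $P$ and $Q$ agree on every Boolean combination of $k$ balls of the metric space $K$, with arbitrary radii.

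The proof has three stages.

1. By induction on $k$, we hide a unit of signed mass from any $k$ landmarks over one range of distances.
2. We make the negative part of that mass arbitrarily small.
3. We take a product over all ranges of distances and realize the result by a norm.

Combining the ranges through an infinite product follows Davies. Most of the work is in the first stage.

*Why two landmarks are different.* The distances in Davies's space are powers of two. No compact example of that kind can work for $k\ge2$.

PROPOSITION. *Suppose that the distances in a compact metric space $K$ omit arbitrarily small positive values. Then the laws of $d(X,D)$, for $D\subset K$ with $1\le|D|\le2$, determine the law of $X$.*

*Proof.* Let $\sigma$ be the difference of two distributions for which these laws agree. By inclusion–exclusion, $\sigma$ vanishes on the intersection of any two balls of equal radius.

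Balls whose radii are omitted values are clopen and form a base. It is therefore enough to show that $\sigma(U)=0$ for each clopen $U$. Choose an omitted value $r<d(U,K\setminus U)$, and group the points of $U$ according to their balls of radius $r$. By compactness there are finitely many groups. Let $A$ be the $0$–$1$ matrix of the relation $d<r$ on the groups, and let $W$ be the diagonal matrix of their $\sigma$-masses. Then $AWA=0$, so $AW$ is nilpotent. Hence $\sigma(U)=\operatorname{tr}AW=0$. ∎

To escape this argument we need a kernel whose square is zero but whose trace is not. Grothendieck [12] showed that continuous kernels of this kind exist exactly when some Banach space fails the approximation property. Enflo [13] constructed such a space.

We use no theorem from that subject, but we borrow two ideas from it. Sending a trace to infinity through a telescoping sum is due to Enflo. Making the sum converge by grouping its terms into blocks that barely interact is due to Szankowski [14]. Those arguments cancel a bilinear expression. Here we must cancel every function of $k$ distances, while keeping the kernel symmetric and its diagonal constant.

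## DECOYS

For a real function $\nu$ on a countable set, write $\|\nu\|_1=\sum_v|\nu(v)|$ and $\nu[g]=\sum_v\nu(v)g(v)$. The unit mass at $v$ is $\delta_v$.

DEFINITION. A *$k$-decoy* consists of a countable set $V$, a symmetric function $E:V\times V\to[0,1]$ with $E(v,v)=0$, and weights $\nu:V\to\mathbb R$, satisfying three conditions.

(D1) The *rows* $E(a,\cdot)$, $a\in V$, form a totally bounded set in the supremum norm.

(D2) $\sum_v|\nu(v)|^\theta<\infty$ for some $0<\theta<1$.

(D3) For all $a_1,\ldots,a_k\in V$ and every bounded $f:[0,1]^k\to\mathbb R$,
$$\sum_v\nu(v)\,f\big(E(a_1,v),\ldots,E(a_k,v)\big)=f(1,\ldots,1).$$

One should think of $E$ as a rescaled distance. Seen from any $k$ of its own points, a decoy looks like a unit mass at the greatest possible distance.

Condition (D3) also holds for fewer than $k$ rows. In particular, $\nu(V)=1$. A single point of weight one is a $0$-decoy.

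Replacing $E$ by $\max(0,2E-1)$ preserves (D1)–(D3). If two original rows $E(u,\cdot)$ and $E(v,\cdot)$ differ by at most $1/2$, then $E(u,v)\le1/2$, so the new value is zero. We may therefore always assume that $V$ has a finite partition into sets $J$ with $E=0$ on $J\times J$. We call these sets *cliques*.

The next lemma represents a sum of $L$ terms at a cost independent of $L$. It is an instance of the polynomial symmetrization used in [15, 16].

BLOCK LEMMA. *For integers $L,D\ge1$ there is a real function $\gamma$ on the subsets of $\{1,\ldots,L\}$ such that*
$$\gamma[g]=\sum_{i=1}^L\big(g(\{i\})-g(\varnothing)\big)$$
*whenever $g(I)$ depends on the membership in $I$ of at most $D$ elements. It has at most $(D+1)(L+1)^D$ nonzero values, and $\|\gamma\|_1\le C_D$, where $C_D$ depends only on $D$.*

*Proof.* Let $\pi_t$ be the law of a random set that contains each element independently with probability $t$. For $g$ as in the statement, $\pi_t[g]$ is a polynomial in $t$ of degree at most $D$. Its derivative at zero is the required sum. By Lagrange interpolation, this derivative equals $\sum_{j=0}^Dc_j\pi_{j/D}[g]$, where the $c_j$ depend only on $D$.

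The functions $g$ span a space of dimension at most $(L+1)^D$ that contains the constants. By Carathéodory's theorem, each $\pi_{j/D}$ can be replaced by a probability measure with at most $(L+1)^D$ atoms and the same integrals on this space. ∎

## THE CONSTRUCTION

THEOREM. *A $k$-decoy exists for every $k\ge0$.*

*Proof.* Let $(V,E,\nu)$ be a $k$-decoy with exponent $\theta$. We construct a $(k+1)$-decoy $(V',E',\nu')$. Choose an integer $\Lambda$ with $\Lambda^{1-\theta}>2$, and put $M=\Lambda^4$. Constants denoted by $C$ may depend on $k$, on $M$, and on the given decoy, but not on the level $n$ below.

*Sites and units.* We first build a tree. Each node has a *window*, which is a subinterval of $[0,1]$. The root $r$ has level $0$ and window $[0,1]$.

Let $x$ be a node of level $n-1$, with window $[\rho,\tau]$ and midpoint $\mu$. It generates $M$ *units* of level $n$, each with this window. Each unit consists of the following *sites*:

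- the node $x$;
- two new nodes $x^-$ and $x^+$ of level $n$, with windows $[\rho,\mu]$ and $[\mu,\tau]$;
- new sites $p_u$ and $q_u$ for every $u\in V$.

Each of these sites has a *floor* $\beta$:
$$\beta(x)=\beta(x^-)=\beta(p_u)=\rho,\qquad \beta(x^+)=\beta(q_u)=\mu.$$
The units of level $n$ have $2^{n-1}$ different windows, with $M^n$ units for each window.

We add some sites that belong to no unit. These are a *base site* $b_\rho$ with floor $\rho$, for each dyadic $\rho\in[0,1)$, and one further site $o$.

Define a symmetric kernel $G$ on the sites as follows. Put $G(o,\cdot)=1$. Within each unit, put
$$\begin{aligned}
G(z,z')&=\tau &&\text{if } z\in\{x,x^+\},\ z'\in\{x,x^+,p_u,q_u\},\\
G(z,z')&=\mu+(\tau-\mu)E(u,u') &&\text{if } z\in\{p_u,q_u\},\ z'\in\{p_{u'},q_{u'}\},\\
G(x^-,z')&=\mu &&\text{if } z'\in\{x^-,p_u\}.
\end{aligned}$$
For all remaining pairs, put $G(z,z')=\max(\beta(z),\beta(z'))$.

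These rules are consistent. Distinct sites share at most one unit, and the diagonal value at a node is always the top of its window. For $z\ne o$ and every $z'$,
$$G(z,z')\ge G(b_{\beta(z)},z'),\quad\text{with equality unless $z$ and $z'$ share a unit.}\tag{1}$$

A unit meets at most $3M$ other units. Call two units *near* if some unit meets both. Then each unit is near at most $\Delta=(3M+1)^2$ units, itself included. Color the units with $\Delta$ colors so that distinct near units have different colors.

*Moves.* Each unit has the following signed measures on sites, which we call its *moves*. There is one move $B_J$ for each clique $J$ of $V$.
$$\begin{aligned}
A&=\delta_x-\delta_{x^+}-\sum_{u\in V}\nu(u)(\delta_{p_u}-\delta_{q_u}),\\
B_J&=\sum_{u\in J}\nu(u)(\delta_{p_u}-\delta_{x^-}-\delta_{q_u}+\delta_{b_\mu}).
\end{aligned}$$
The *carrier* of a move is the set of sites appearing in its formula. The *color* of a move records the color of its unit together with its name, $A$ or $B_J$. There are finitely many such colors.

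Every move has total weight zero on the sites of any given floor. Also,
$$A+\sum_JB_J=(\delta_x-\delta_{b_\rho})-(\delta_{x^-}-\delta_{b_\rho})-(\delta_{x^+}-\delta_{b_\mu}).\tag{2}$$

Let $m$ be a move, and suppose that each of $z_0,\ldots,z_k$ is a base site or lies in the carrier of $m$. We claim that, for every bounded $f$,
$$m\big[f(G(z_0,\cdot),\ldots,G(z_k,\cdot))\big]=0.\tag{3}$$

For $m=B_J$, the kernel $G$ equals $\mu$ on all pairs from the carrier. The integrand therefore depends only on the floor, and (3) follows.

For $m=A$, suppose first that all the $z_i$ lie in the carrier. Their rows take equal values at $x$ and $x^+$, and equal values at $p_u$ and $q_u$. So the terms cancel in pairs.

Otherwise, at most $k$ of the $z_i$ lie in the carrier. Consider the part $\delta_x-\sum_u\nu(u)\delta_{p_u}$ of $A$. On its sites, the rows of base sites are constant, as are the rows of $x$ and $x^+$. Each remaining row equals $\tau$ at $x$ and has the form $\mu+(\tau-\mu)E(u_i,u)$ at $p_u$. By (D3), this part contributes zero. The same argument applies to $\delta_{x^+}-\sum_u\nu(u)\delta_{q_u}$. This proves (3).

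*The new kernel.* Consider triples $(c,T,v)$, where $c$ is a color, $T$ is a finite nonempty set of sites, and $v\in V$. Besides the colors of moves, we allow two special colors $c_*$ and $c_0$. Let $G(T,T')$ be the maximum of $G$ on $T\times T'$, and define
$$E'\big((c,T,v),(c',T',v')\big)=
\begin{cases}G(T,T')\,E(v,v')&\text{if }c=c',\\ G(T,T')&\text{if }c\ne c'.\end{cases}$$
This kernel is symmetric, takes values in $[0,1]$, and vanishes on the diagonal. The set $V'$ will consist of certain triples.

An *item* of level $n$ is a choice of a move $m$ of that level, a site $z$ of its carrier that is not a base site, and an element $v\in V$. Its *relative weight* is $\omega=m(z)\nu(v)$. If $c$ is the color of $m$ and $b=b_{\beta(z)}$, the *term* of the item is
$$M^{-n}\omega\,\big(\delta_{(c,\{b,z\},v)}-\delta_{(c,\{b\},v)}\big).\tag{4}$$
The sum of all these terms has infinite total variation. We will replace many of them using the Block Lemma.

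*Blocks.* Two items of the same level have the same *type* if their units have the same window, their moves have the same color, their sites have the same name within their units, and their elements $v$ agree. Items of one type lie in distinct units and share $c$, $b$, $v$, and $\omega$.

At level $n$, put $L=\Lambda^n$, so that $M^n=L^4$. Call an item *heavy* if $|\omega|\ge1/L$, and *light* otherwise. By (D2), the sum of $|\omega|^\theta$ over the items of one unit is at most $C$. So a unit has at most $CL$ heavy items.

We form disjoint *blocks* one after another, in order of level. A block of level $n$ consists of $L$ heavy items of one type. Say that an item is near a block if its unit is near the unit of some item in that block. We impose one rule:

> For each earlier block, at most one item of the new block is near it.

Choose the items of a new block one at a time. The unit of a chosen item is near at most $\Delta$ units. Each of these has at most $CL$ items in earlier blocks. Each such block has at most $L$ items, so it excludes at most $\Delta L$ units. Since at most $L$ items are chosen, at most $CL^3$ items of the type are excluded in all. We can therefore continue until at most $CL^3$ items of each heavy type remain outside the blocks.

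Consider a block with sites $z_1,\ldots,z_L$ and common data $c,b,v,\omega$. For $I\subset\{1,\ldots,L\}$ put
$$y_I=\big(c,\ \{b\}\cup\{z_i:i\in I\},\ v\big).$$
Take $\gamma$ from the Block Lemma with $D=(k+1)\Delta$. Replace the $L$ terms (4) of the block by
$$M^{-n}\omega\sum_I\gamma(I)\,\delta_{y_I}.\tag{5}$$

Let $\nu_n$ be the sum of the measures (5) of level $n$ and the terms (4) of the unblocked items of level $n$. Fix any $v_*\in V$, and set
$$\nu'=\delta_{(c_*,\{b_0\},v_*)}+\sum_v\nu(v)\big(\delta_{(c_0,\{o\},v)}-\delta_{(c_0,\{r\},v)}\big)+\sum_{n\ge1}\nu_n.\tag{6}$$
Let $V'$ be the countable set of triples that appear in this expression.

*Verification of* (D2). Let $\theta\le s\le1$. Since $t\mapsto t^s$ is subadditive, we may bound the contributions to $\sum_y|\nu_n(y)|^s$ separately.

There are at most $2^nL^4$ units of level $n$. In each of them, the light items satisfy $\sum|\omega|^s\le CL^{\theta-s}$. So the light items contribute at most $C2^nL^{4-5s+\theta}$.

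The sum of $|\omega|^s$ over the heavy types of level $n$ is at most $C2^n$. Each type has at most $CL^3$ unblocked items and at most $L^3$ blocks. By Hölder's inequality, $\sum_I|\gamma(I)|^s\le CL^{D(1-s)}$. Hence
$$\sum_y|\nu_n(y)|^s\le C\,2^n\Big(\Lambda^{n(4-5s+\theta)}+\Lambda^{n(3-4s+D(1-s))}\Big).$$
At $s=1$, the two geometric ratios are $2\Lambda^{\theta-1}$ and $2\Lambda^{-1}$, and both are less than one. They remain less than one for some $s<1$. This proves (D2), and shows that (6) converges absolutely.

*Verification of* (D1). The rows $G(b_\rho,\cdot)$ depend on $\rho$ in a $1$-Lipschitz manner, so they form a totally bounded set.

Suppose that a triple $(c,T,v)$ comes from level $n$. Every unit containing a site of $T$ has a window of length at most $2^{2-n}$. So $G(T,\cdot)$ is uniformly within $2^{2-n}$ of the row of the base site in $T$.

At any fixed level there are finitely many blocks and finitely many units. Within a unit, the rows of $p_u$ and $q_u$ depend on $E(u,\cdot)$ in a $1$-Lipschitz manner. It follows that the functions $G(T,\cdot)$ arising from all of $V'$ form a totally bounded set.

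For two triples $(c,T,v)$ and $(c,T',v')$ of the same color, the rows of $E'$ differ by at most
$$\|G(T,\cdot)-G(T',\cdot)\|_\infty+\|E(v,\cdot)-E(v',\cdot)\|_\infty.$$
Since there are finitely many colors, (D1) follows.

*Verification of* (D3). Fix $a_0,\ldots,a_k\in V'$, with site sets $T_0,\ldots,T_k$, and fix a bounded $f$. For a triple $y$ and a site $z$, put
$$\Phi(y)=f\big(E'(a_0,y),\ldots,E'(a_k,y)\big),\qquad F(z)=f\big(G(T_0,z),\ldots,G(T_k,z)\big).$$
We must show that $\nu'[\Phi]=F(o)=f(1,\ldots,1)$.

First we check that the replacement (5) does not change the integral of $\Phi$. Fix a block and one of the $a_j$. We claim that $E'(a_j,y_I)$ depends on the membership in $I$ of at most $\Delta$ indices.

If $a_j$ comes from this same block, then $E'(a_j,y_I)=0$ for all $I$, because $E(v,v)=0$. Otherwise, by (1), the index $i$ can matter only when $z_i$ shares a unit with a site of $T_j$. There are three cases.

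- If at most one site of $T_j$ lies in a unit, at most $\Delta$ indices matter.
- If $a_j$ comes from an earlier block, at most one index matters, by our rule.
- If $a_j$ comes from a later block, at most one item of that block is near the present one. So at most $\Delta$ indices matter.

Thus $\Phi(y_I)$ depends on at most $D$ indices, and the Block Lemma applies. We may compute $\nu_n[\Phi]$ from the original terms (4).

By (1), $\Phi(c,\{b,z\},v)=\Phi(c,\{z\},v)$. Each move has weight zero on each floor. So the terms belonging to a move $m$ of color $c$ and level $n$ contribute $M^{-n}$ times
$$\sum_z\sum_vm(z)\,\nu(v)\,\Phi(c,\{z\},v).\tag{7}$$

Next we show that (7) equals $m[F]$. Suppose that at most $k$ of the $a_j$ have color $c$. Then at most $k$ rows of $E$ occur in the sum over $v$. By (D3) for $V$, that sum is $F(z)$, as required.

Suppose instead that all $k+1$ of the $a_j$ have color $c$. Each $T_j$ consists of a base site and of sites with the same floor, taken from distinct moves of color $c$. Any such move other than $m$ lies in a unit that is not near the unit of $m$. By (1), the restriction of $G(T_j,\cdot)$ to the carrier of $m$ is therefore the row of a base site or of a site in that carrier. Now (3), applied for each fixed $v$, shows that (7) is zero. It also shows that $m[F]=0$.

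In the same way, the middle sum in (6) contributes $F(o)-F(r)$. If at most $k$ of the $a_j$ have color $c_0$, this follows from (D3) for $V$. If all of them do, both quantities vanish, because $G=1$ on $\{o,r\}^2$. The first term in (6) contributes $F(b_0)$, because $G(b_0,b_0)=0$.

Finally, put
$$R_n=M^{-n}\sum_{x\text{ a node of level }n}\big(F(x)-F(b_{\beta(x)})\big).$$
By (2), $\nu_n[\Phi]=R_{n-1}-R_n$. The sets $T_j$ are finite, so (1) gives $R_n=0$ for all large $n$. Therefore
$$\nu'[\Phi]=F(b_0)+\big(F(o)-F(r)\big)+R_0=F(o).\qquad∎$$

*Reducing the negative mass.* An infinite product of decoys has finite total variation only if their negative parts are summable. The following lemma arranges this.

LEMMA. *For all $k\ge1$ and $\eta>0$ there is a $k$-decoy whose weights have total variation less than $1+\eta$.*

*Proof.* Start with a $k$-decoy $(V,E,\nu)$, an enumeration of $V$, and a large prime $q$. Let $H$ consist of the first $q$ elements of $V$, or of all of $V$ if it is smaller. Assign distinct slopes in the plane $\mathbb F_q^2$ to the elements of $H$.

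For each $i\in\mathbb F_q^2$, take a site $t_i$ and sites $(i,u)$ for $u\in V$. Define a symmetric kernel by
$$G(t_i,t_i)=G(t_i,(i,u))=0,\qquad G((i,u),(i,u'))=1-E(u,u'),$$
with $G=1$ on all other pairs. This time extend $G$ to finite sets by taking the minimum, with $G(\varnothing,\cdot)=1$.

Let $\mathcal T$ consist of all singletons $\{(i,u)\}$, together with all subsets of $\ell\times\{u\}$, where $u\in H$ and $\ell$ is a line with the slope assigned to $u$. Choose $T_1,\ldots,T_k$, each belonging to $\mathcal T$ or of the form $\{t_i\}$. For bounded $f$, put
$$F(T)=f\big(G(T_1,T),\ldots,G(T_k,T)\big).$$
Each $T_j$ has at most one site with a given index $i$. So (D3) gives $F(\{t_i\})=\sum_u\nu(u)F(\{(i,u)\})$. Averaging over $i$, we obtain
$$F(\varnothing)=q^{-2}\sum_iF(\{t_i\})-q^{-2}\sum_{i,u}\nu(u)\big(F(\{(i,u)\})-F(\varnothing)\big).$$

Fix $u\in H$ and a line $\ell$ of its slope. On the subsets of $\ell\times\{u\}$, the function $F$ depends on at most $k$ elements. Indeed, a set $T_j$ with the same label $u$ gives the constant value $1$, and any other $T_j$ has at most one index on $\ell$.

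Apply the Block Lemma, with $D=k$, to each of the $q$ lines for each $u\in H$. This gives weights $\xi$ on $\mathcal T$, independent of $f$ and of the $T_j$, such that
$$f(1,\ldots,1)=q^{-2}\sum_iF(\{t_i\})+\xi[F],\qquad
\|\xi\|_1\le\frac{C_k\|\nu\|_1}{q}+2\sum_{u\notin H}|\nu(u)|.\tag{8}$$

The new decoy has the points $t_i$ and the pairs $(T,v)\in\mathcal T\times V$. Its kernel is $G(T,T')E(v,v')$ between two pairs, and is given by $G$ when one of the points is some $t_i$. This kernel vanishes on the diagonal. Its weights are $q^{-2}$ at $t_i$ and $\xi(T)\nu(v)$ at $(T,v)$.

To check (D3), sum over $v$ using (D3) for $V$, and then apply (8). Conditions (D1) and (D2) pass from $V$ to the new decoy, because there are finitely many indices $i$ and all but finitely many members of $\mathcal T$ are singletons. The total variation is $1+\|\xi\|_1\|\nu\|_1$, which tends to one as $q\to\infty$. ∎

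## THE EXAMPLES

*Proof of the Main Theorem.* Put $\lambda=\min(2,1+\epsilon)$. We construct a norm for one fixed $k$. The $\ell_2$-sum of these norms, on orthogonal copies of $\ell_2$, then serves for all $k$ at once.

*The signed measure.* For $n\ge1$ choose $k$-decoys $(V_n,E_n,\nu_n)$ with
$$\sum_{n\ge1}(\|\nu_n\|_1-1)<\epsilon/2.$$
Discard their points of weight zero.

Let $V_0$ consist of the cube $\{0,1\}^{k+1}$ and extra points $(i,+)$ and $(i,-)$ for $1\le i\le k+1$. For $w$ in the cube, put $E_0((i,\pm),w)=E_0(w,(i,\pm))=w_i$. Let $E_0$ vanish on all other pairs. Give $w$ the weight $\nu_0(w)=(-1)^{w_1+\cdots+w_{k+1}}$, and give $(i,\pm)$ the weight $\pm\eta$. Choose $\eta>0$ so small that the extra points carry less than a fraction $\epsilon/2$ of $|\nu_0|$.

Any $k$ rows of $E_0$ miss some coordinate of the cube, and no row distinguishes $(i,+)$ from $(i,-)$. So every function of $k$ rows of $E_0$ has $\nu_0$-integral zero.

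On $\Omega=\prod_{n\ge0}V_n$, let $\pi$ be the product of the probability measures $|\nu_n|/\|\nu_n\|_1$. For $n\ge1$, the probability that $\nu_n(x_n)<0$ is at most $\|\nu_n\|_1-1$. Hence
$$s(x)=\prod_{n\ge0}\operatorname{sgn}\nu_n(x_n)$$
converges almost surely. Define
$$d\sigma=\Big(\prod_{n\ge0}\|\nu_n\|_1\Big)\,s\,d\pi.$$
Since $\nu_n(V_n)=1$ for $n\ge1$, the marginal of $\sigma$ on $V_0\times\cdots\times V_n$ is $\nu_0\otimes\cdots\otimes\nu_n$. In particular $\sigma(\Omega)=0$, so $\pi(s=1)=\pi(s=-1)=1/2$.

*The embedding.* For $j\ge n\ge0$ choose a finite partition $\Pi_{n,j}$ of $V_n$ with the following properties.

- The partition $\Pi_{n,j+1}$ refines $\Pi_{n,j}$.
- The kernel $E_n$ vanishes within each part.
- Two rows of $E_n$ from one part of $\Pi_{n,j}$ differ by at most $4^{-j-2}$.
- Any two points of $V_n$ are separated for all large $j$.

Such partitions exist by (D1) and countability. The *level-$j$ cell* $[x]_j$ of $x\in\Omega$ lists the parts of $\Pi_{n,j}$ containing $x_n$, for $0\le n\le j$. There are finitely many cells at each level. For $x\ne y$, let $j(x,y)$ be the first level at which their cells differ.

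Take orthonormal vectors $e_{[x]_j}$, one for each cell at each level, and put
$$\phi(x)=\sum_{j\ge0}c_j\,e_{[x]_j},\qquad c_j^2=\tfrac12\big(\lambda^{2-2j}-\lambda^{-2j}\big).$$
Then $|\phi(x)-\phi(y)|=\lambda^{1-j(x,y)}$. With the discrete topology on each $V_n$, the map $\phi$ is continuous and injective. Its image is totally bounded. Let $K$ be the closure of that image.

Let $P$ and $Q$ be the images under $\phi$ of $\pi$ conditioned on $s=1$ and on $s=-1$. The two conditioned measures are carried by disjoint countable unions of compact sets. The same is then true of $P$ and $Q$, so they are mutually singular.

*The norm.* For $x\ne y$ and $j=j(x,y)$, let $u_{xy}$ be the Euclidean unit vector in the direction of $\phi(x)-\phi(y)$. Put
$$\kappa_{xy}=\lambda^{E_j(x_j,y_j)-1}\in[1/\lambda,1],$$
and define
$$\|z\|=\max\Big(\frac{|z|}{\lambda},\ \sup_{x\ne y}\kappa_{xy}\,|\langle z,u_{xy}\rangle|\Big).$$
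This is a norm, and $|z|/\lambda\le\|z\|\le|z|$. We claim that $\|u_{xy}\|=\kappa_{xy}$. It suffices to prove, for all $x'\ne y'$, that
$$|\langle u_{xy},u_{x'y'}\rangle|\le\kappa_{xy}/\kappa_{x'y'}.\tag{9}$$

Write $u_{xy}=(\alpha_x-\alpha_y)/\sqrt2$, where $\alpha_x$ is the normalized part of $\phi(x)$ at levels $j$ and beyond. Write $u_{x'y'}=(\alpha'_{x'}-\alpha'_{y'})/\sqrt2$ in the same way, using $j'=j(x',y')$. The inner product $\langle\alpha_x,\alpha'_{x'}\rangle$ vanishes unless $x$ and $x'$ share their cell of level $\max(j,j')$. The same holds for the other three inner products.

Suppose that the pairs of cells $\{[x]_j,[y]_j\}$ and $\{[x']_{j'},[y']_{j'}\}$ differ. Then at most one of the four inner products is nonzero. The left side of (9) is at most $1/2\le1/\lambda$, so (9) holds.

Otherwise we may assume that $j'=j$, $[x']_j=[x]_j$, and $[y']_j=[y]_j$, with $(x',y')\ne(x,y)$. Let $i>j$ be the first level that separates $x$ from $x'$ or $y$ from $y'$. Then
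$$0\le\langle u_{xy},u_{x'y'}\rangle\le1-\tfrac12\lambda^{-2(i-j)}\le1-\tfrac12\,4^{-i}.$$
By the choice of $\Pi_{j,i-1}$, the values $E_j(x_j,y_j)$ and $E_j(x'_j,y'_j)$ differ by at most $\tfrac12\,4^{-i}$. Since $\lambda^{-t}\ge1-t$ for $t\ge0$, inequality (9) follows.

We have shown that
$$\|\phi(x)-\phi(y)\|=\lambda^{E_j(x_j,y_j)-j},\qquad j=j(x,y).\tag{10}$$

*Proof of* (i). Let $a\in\Omega$, and consider a radius $\lambda^{t-n}$ with $n\ge0$ an integer and $0\le t<1$. By (10), $\phi(x)$ lies in the closed ball of this radius about $\phi(a)$ exactly when
$$[x]_{n-1}=[a]_{n-1}\quad\text{and}\quad E_n(a_n,x_n)\le t.$$
The first condition is void if $n=0$. Balls of radius at least $\lambda$ contain all of $K$.

Take at most $k$ balls with centers in $\phi(\Omega)$ and radii in $(0,\lambda)$, and let $n$ be the largest integer arising from their radii. The preimage of their intersection is given by a condition on $x_0,\ldots,x_{n-1}$ and a separate condition on $x_n$. The latter consists of between one and $k$ inequalities of the form $E_n(a_n,x_n)\le t$ with $t<1$. It defines a set of $\nu_n$-mass zero. For $n\ge1$ this is (D3), and for $n=0$ it follows from the choice of $\nu_0$. So the preimage has $\sigma$-mass zero.

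Thus the joint distribution functions in (i) agree at all positive arguments, and the laws agree when the landmarks lie in $\phi(\Omega)$. Both laws depend weakly continuously on the landmarks, so they agree for all landmarks in $K$.

Since $\pi$ has full support, the support of $P+Q$ is $K$. As $P$ and $Q$ agree on balls, each of them has support $K$.

*Proof of* (ii). For $1\le i\le k+1$, take as a landmark the image of any sequence that begins with $(i,+)$. If $x_0=w$ lies in the cube, (10) shows that the distance from $\phi(x)$ to the $i$th landmark is $\lambda^{w_i}$. Predict class $P$ when an even number of these distances equal $\lambda$.

This rule can fail only if $x_0$ is an extra point or if $\nu_n(x_n)<0$ for some $n\ge1$. These events have total $\pi$-probability less than $\epsilon$. ∎

## MULTIPLE OBSERVATIONS

The Main Theorem also applies to procedures that use all the distances among several observations.

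COROLLARY. *Let $P,Q$ be as in the Main Theorem. Let $X_0,\ldots,X_k$ be independent, each with law $P$ or $Q$. The law of the matrix $(\|X_i-X_j\|)_{i,j}$ does not depend on which observations have law $P$ and which have law $Q$.*

*Proof.* Change the laws one at a time. Given the other $k$ observations, part (i) shows that the distances to the changed observation keep their joint law. ∎

Suppose that a two-sample discrepancy is computed from expectations of functions of the distances among at most $k+1$ observations. By the corollary, it takes the same value at $(P,Q)$ as at $(P,P)$. So it cannot characterize equality of distributions on every compact metric space.

For independence, let $Y$ be a fair coin, and draw $X$ from $P$ or $Q$ according to $Y$. Then $Y$ is almost surely a function of $X$. Yet among $k+1$ independent copies of $(X,Y)$, the distance matrix of the $X$'s is independent of all the labels. Every expectation of a function of these distances and labels therefore has the value it would have if $X$ and $Y$ were independent.

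If the number of landmarks is not bounded, a criterion that does not depend on the metric is available. The argument is standard.

PROPOSITION. *Let $P,Q$ be Borel probability measures on a complete separable metric space, and put $R=(P+Q)/2$. Suppose that for every $k$, and for almost every sample $D$ of size $k$ from $R$, the law of $d(X,D)$ is the same under $P$ and $Q$. Then $P=Q$.*

*Proof.* By continuity, the laws agree for every finite nonempty $D$ in the support of $R$. Let $S$ be a nonempty compact subset of that support, and let $D\subset S$ be a finite $t$-net of $S$. Then
$$P(S)\le P\{d(\cdot,D)\le t\}=Q\{d(\cdot,D)\le t\}\le Q\{d(\cdot,S)\le t\}.$$
Letting $t\to0$ gives $P(S)\le Q(S)$. Symmetry and inner regularity give $P=Q$. ∎

## DISCUSSION

Steele's question is informal, and we have treated one precise form of it. Random distance projections distinguish all pairs of distributions in every complete separable metric if the landmark sets may be arbitrarily large. They fail to do so under any fixed bound on the number of landmarks, even for compactly supported data and a norm arbitrarily close to the Euclidean one. Our classes have a common support, so the result does not concern clusters separated by a positive gap.

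Two features of the Main Theorem cannot be removed. The dimension must be infinite, by Besicovitch differentiation. The landmarks cannot range over the whole normed space, by the theorem of Preiss and Tišer. Restricting them to the support is the setting of [1], where they are drawn from the data.

Several questions remain. For which classical norms does a bounded number of landmarks from the support suffice? We do not know the answer for $\ell_p$ with $2<p<\infty$. Also, part (ii) shows that one more landmark separates our particular pair of distributions. Is there, for each $k\ge2$, a compact space on which $k+1$ landmarks determine every distribution while $k$ do not?
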